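# Additive regression with Banach-valued responses: sharp type thresholds for smooth backfitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend smooth backfitting from Hilbertian responses to responses in an arbitrary separable Banach space. The number of predictors is fixed, and their joint density is bounded away from zero and infinity on the unit cube. Under smoothness and moment conditions we obtain error bounds, uniform in the bandwidths, that involve the space only through its type 2 constants. We then determine the spaces in which the Hilbertian limit theory survives. Consider the local linear estimator with $C^2$ components, a continuous design density, bandwidths of order $n^{-1/5}$ and square-integrable errors, at a point where the predictor of interest depends on another predictor. Three thresholds appear. The distance to the oracle estimator is negligible relative to the oracle's error, for all nonzero errors independent of the predictors, if and only if the space has nontrivial type. It is $o_p(n^{-2/5})$ for all errors if and only if the type 2 constant for $n$ vectors is $O(n^{1/10})$. Gaussian limits exist almost everywhere for all errors if and only if the space has type 2. In infinite-dimensional $L^q$, $q<\infty$, these conditions read $q>1$, $q\ge5/3$ and $q\ge2$. No other estimator overcomes the second threshold uniformly over bounded errors.

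## 1. Introduction

Many random objects are naturally compared in a norm that has no inner product. Curves compared by their largest deviation are one example [4], and functions compared in $L^q$ are another. This paper asks how much of the theory of additive regression remains true for such responses.

Let $\mathbb B\ne\{0\}$ be a real separable Banach space, and let $d\ge2$ be fixed. We observe $n$ independent copies $(\mathbf X_i,Y_i)$ of $(\mathbf X,Y)\in[0,1]^d\times\mathbb B$, where
$$
Y=m_0+\sum_{j=1}^d m_j(X_j)+\epsilon,\qquad \mathrm E(\epsilon\mid\mathbf X)=0,\qquad \mathrm E\,m_j(X_j)=0. \tag{1.1}
$$
All vector integrals are Bochner integrals, and $\mathrm E\|\epsilon\|^2<\infty$ throughout.

Smooth backfitting (SBF) is due to Mammen, Linton and Nielsen [15]. Jeon and Park [9] developed it for Hilbertian responses, proving existence, convergence of the algorithm, univariate error rates and joint Gaussian limits. Their Section 6 leaves open the case of Banach-valued responses, for lack of orthogonal projections and of a usable central limit theorem. It also asks for rates that are uniform in the bandwidths. We answer both questions, for local polynomial SBF of any order.

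Existence and convergence of the algorithm need no assumption on $\mathbb B$. The statistical properties do, and we find necessary and sufficient conditions for them. Let $\tau(n)$ be the type 2 constant of $\mathbb B$ for $n$ vectors. The table summarizes the local linear case, under Condition (D) below and at a point where the predictor of interest depends on another predictor.

| Property | Errors | Holds for all such errors iff | In $L^q$, $q<\infty$ |
|---|---|---|---|
| Distance to the oracle is negligible relative to the oracle's error | nonzero, independent of $\mathbf X$ | $\tau(n)=o(n^{1/2})$ | $q>1$ |
| Distance to the oracle is $o_p(n^{-2/5})$ | arbitrary | $\tau(n)=O(n^{1/10})$ | $q\ge5/3$ |
| Gaussian limit at rate $n^{-2/5}$, almost everywhere | arbitrary | $\tau(n)=O(1)$ | $q\ge2$ |

The second threshold comes from the unknown nuisance components, and Theorem 4.4 shows that it applies to every estimator. Even for Hilbertian responses, our Gaussian limit theorem needs less than Theorem 4.3 of [9]. One finite second moment replaces a moment of order above $5/2$ and all the boundedness and continuity conditions on conditional moments.

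Later work on Hilbertian SBF treats non-Euclidean predictors [10], local polynomials [8] and imperfectly observed variables [11]. Simultaneous bands for real responses are constructed in [13]. Choi, Song, Müller and Park [2] use SBF weights for responses in totally bounded metric spaces, and obtain rates under curvature and entropy conditions. Kernel regression for Banach-valued responses, without additive structure, is studied in [3, 6]. To our knowledge, the thresholds above have not appeared before.

Our proofs use several existing ideas. The scalar weights of SBF were observed in [9, Section 2.5]. For real responses and bandwidths of order $n^{-1/5}$, Mammen and Park [16] represented the stochastic remainder as an average with bounded weights. Our representation (A.4) extends theirs. The moment condition on the bandwidth range is that of Einmahl and Mason [5]. The link between type 2 and the central limit theorem for i.i.d. sums is due to Hoffmann-Jørgensen and Pisier [7]. All proofs are in the Appendix.

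## 2. Smooth backfitting in a Banach space

### 2.1. Type constants and examples

Let $\omega_1,\omega_2,\dots$ be independent random signs. Define
$$
\tau(N)^2=\sup\Big\{\mathrm E\Big\|\sum_{i=1}^N\omega_ib_i\Big\|^2:\ \sum_{i=1}^N\|b_i\|^2\le1\Big\}.
$$
For real $t\ge1$, put $\tau(t)=\tau(\lceil t\rceil)$ and $\rho(t)=\tau(t)/\sqrt t$. The triangle inequality gives $1\le\tau(N)\le\sqrt N$ and $\tau(kN)\le\sqrt k\,\tau(N)$. Hence
$$
\tau(t)\le\tau(t'),\qquad \rho(t')\le\sqrt2\,\rho(t)\qquad(1\le t\le t'). \tag{2.1}
$$
The space has *type 2* if $\tau$ is bounded. It has *nontrivial type* if $\rho(N)\to0$. See [14, Chapter 9] for these notions and the following examples.

- Hilbert spaces have $\tau\equiv1$.
- For $2\le q<\infty$, $L^q$ and its closed subspaces have type 2.
- For $1\le q\le2$, infinite-dimensional $L^q$ has $\tau(N)\asymp N^{1/q-1/2}$.
- The space $C[0,1]$ has $\tau(N)=\sqrt N$.

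We also use a quantity attached to one error distribution:
$$
\rho_\epsilon(N)=\mathrm E\Big\|N^{-1}\sum_{i=1}^N\epsilon_i\Big\|,\qquad \rho_\epsilon(t)=\rho_\epsilon(\lceil t\rceil).
$$
By convexity, $\rho_\epsilon(N)$ is nonincreasing and $N\rho_\epsilon(N)$ is nondecreasing. If $\epsilon$ is not almost surely zero, the scalar central limit theorem gives $\rho_\epsilon(N)\ge cN^{-1/2}$ for some $c>0$.

### 2.2. Integral equations and backfitting algorithm

Throughout, $K$ is a Lipschitz probability density that vanishes outside $[-1,1]$ and has mean zero. Fix an order $r\ge0$ and bandwidths $h=(h_1,\dots,h_d)\in(0,1/4]^d$. Let $v(t)=(1,t,\dots,t^r)^\top$ and $\mathbf e=v(0)$, and set
$$
K_j(x,u)=\frac{K((x-u)/h_j)}{\int_0^1K((t-u)/h_j)\,dt},\qquad v_j(x,u)=v\Big(\frac{x-u}{h_j}\Big),\qquad L_j=K_jv_j .
$$
Write $P_n$ for the sample average and $\mathrm{Cov}_n(U,U')=P_n[U(U'-P_nU')]$. Define
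$$
\hat M_j(x)=P_n\big[L_j(x,X_j)v_j(x,X_j)^\top\big],\qquad
\hat C_{jk}(x,y)=\mathrm{Cov}_n\big(L_j(x,X_j),L_k(y,X_k)^\top\big),
$$
and $\hat b_j(x)=\mathrm{Cov}_n(L_j(x,X_j),Y)$. The SBF equation for integrable maps $f_j:[0,1]\to\mathbb B^{r+1}$ is
$$
\hat M_j(x)f_j(x)+\sum_{k\ne j}\int_0^1\hat C_{jk}(x,y)f_k(y)\,dy=\hat b_j(x),\qquad x\in[0,1],\ 1\le j\le d. \tag{2.2}
$$
For a solution $\hat f$, the estimators are $\hat m_j=\mathbf e^\top\hat f_j$ and $\hat m(\mathbf x)=\bar Y+\sum_j\hat m_j(x_j)$.

Let $(S_jf_j)(u)=\int_0^1L_j(x,u)^\top f_j(x)\,dx$. Integrating the first row of (2.2) gives $P_n(S_jf_j)(X_j)=0$, so the usual identification constraint is built in. For $r=0$, (2.2) is equivalent to equations (2.4)–(2.5) of [9].

One sweep of the *SBF algorithm* solves the $j$th equation of (2.2) for $f_j$, successively for $j=1,\dots,d$, using the latest values of the other components. We write $f^{[t]}$ for the result of $t$ sweeps.

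## 3. Existence and algorithm convergence

The first result holds for a fixed sample.

**Condition (S).** The matrix $\hat M_j(x)$ is invertible for all $j$ and all $x\in[0,1]$.

**Theorem 3.1.** *Assume (S).*

*(i) Equation (2.2) has a solution $\hat f_j=\sum_iw_{ij}Y_i$, where the continuous weights $w_{ij}:[0,1]\to\mathbb R^{r+1}$ do not depend on $\mathbb B$ or on the responses. All solutions give the same value of $\sum_jv_j(x_j,X_{ij})^\top\hat f_j(x_j)$ whenever $\prod_jK_j(x_j,X_{ij})>0$.*

*(ii) From any integrable $f^{[0]}$, the algorithm converges to a solution $\hat f$, and*
$$
\max_j\sup_x\|f_j^{[t]}(x)-\hat f_j(x)\|\le\hat c\,\hat\gamma^{\,t}\sum_j\int_0^1\|f_j^{[0]}-\hat f_j\|,\qquad t\ge1.
$$
*The constants $\hat c$ and $\hat\gamma<1$ depend only on the design points, $K$, $r$ and $h$.*

Write $p$, $p_j$ and $p_{jk}$ for the densities of $\mathbf X$, $X_j$ and $(X_j,X_k)$.

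**Condition (B).**

(B1) $0<c_0\le p\le c_1<\infty$ on $[0,1]^d$.

(B2) $H_n=[a_n,1/4]^d$, where $0<a_n\le1/4$ and $na_n^2/\log n\to\infty$.

**Theorem 3.2.** *Assume (B). There are events $E_n$, determined by the design, with $P(E_n)\ge1-1/n$ for large $n$, on which the following hold for all $h\in H_n$. Condition (S) is satisfied, the solution of (2.2) is unique, and $\hat c$ and $\hat\gamma<1$ can be chosen to depend only on $d,r,K,c_0,c_1$.*

## 4. Asymptotic properties

### 4.1. Rates of convergence

Let $\bar h=\max_jh_j$ and $\underline h=\min_jh_j$.

**Condition (C).** Condition (B) holds, each $\mathrm E(\|\epsilon\|^2\mid X_j=\cdot)$ is bounded, and one of the following holds.

(C1) For some $0<\beta\le r+1$, each $m_j$ has $\lceil\beta\rceil-1$ derivatives, the last being Hölder of exponent $\beta-\lceil\beta\rceil+1$. In this case put $I_j=[0,1]$ and $\delta_n(h)=\bar h^\beta$.

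(C2) The order is $r=0$, each $m_j$ is $C^2$, and each $p_{jk}$ is $C^1$. In this case put $I_j=[2h_j,1-2h_j]$ and $\delta_n(h)=\bar h^2+\{\bar h\log n/(n\underline h)\}^{1/2}$.

**Theorem 4.1.** *Assume (C). For large $n$ and each $j$, the following hold.*

*(i) For every $h\in H_n$,*
$$
\sup_{x\in I_j}\mathrm E\big[1_{E_n}\|\hat m_j(x)-m_j(x)\|^2\big]\le C\{\delta_n(h)+\rho(nh_j)\}^2 .
$$

*(ii) If also $\mathrm E\|\epsilon\|^\alpha<\infty$ for some $\alpha>2$, and $a_n\ge(\log n/n)^{1-2/\alpha}$, then*
$$
\mathrm E\Big[1_{E_n}\sup_{h\in H_n}\sup_{x\in I_j}\frac{\|\hat m_j(x)-m_j(x)\|}{\delta_n(h)+\rho(nh_j)+\sqrt{\log n/(nh_j)}}\Big]\le C .
$$

*The constant $C$ depends on $d,r,K$ and the bounds in the assumptions, but not on $\mathbb B$.*

Part (i) gives pointwise and $L^2$ rates, and part (ii) covers any data-driven bandwidth in $H_n$. Taking $r=0$, $h_j\asymp n^{-1/5}$ and $\alpha>5/2$ extends all of Theorem 4.1 of [9] to spaces of type 2. The boundary rates there follow from (C1) with $\beta=1$.

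### 4.2. Distance to the oracle

The oracle estimator is the univariate fit that knows the other components:
$$
\hat m_j^{\rm ora}(x)=\mathbf e^\top\hat M_j(x)^{-1}\mathrm{Cov}_n\Big(L_j(x,X_j),\,Y-\sum_{k\ne j}m_k(X_k)\Big).
$$
Put $s=\max(2,r+1)$ and $\nu_n=n^{s/(2s+1)}$. For $r\le1$ we have $\nu_n=n^{2/5}$.

**Condition (D).**

(D1) Each $m_j$ is $s$ times continuously differentiable on $[0,1]$.

(D2) Condition (B1) holds. Each $p_{jk}$ is continuous on $[0,1]^2$, and is $C^1$ if $r=0$.

(D3) $n^{1/(2s+1)}h_j\to\alpha_j\in(0,\infty)$ for each $j$.

Call $x\in(0,1)$ a *point of dependence* of $X_j$ if $p_{jk}(x,\cdot)\not\equiv p_j(x)p_k(\cdot)$ for some $k\ne j$. Write $A_n\asymp_pt_n$ if both $A_n/t_n$ and $t_n/A_n$ are $O_p(1)$.

**Theorem 4.2.** *Let $r\ge1$ and $x\in(0,1)$, and assume (D1) and (D2). Let $\epsilon$ be independent of $\mathbf X$ and not almost surely zero. Suppose that $\bar h\asymp\underline h$, $\bar h\to0$, $n\underline h^2/\log n\to\infty$ and $\bar h^s=O(\rho_\epsilon(n\bar h))$. These bandwidth conditions hold under (D3).*

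*(i) In every $\mathbb B$,*
$$
\|\hat m_j(x)-m_j(x)\|\asymp_p\rho_\epsilon(n\bar h),\qquad \|\hat m_j^{\rm ora}(x)-m_j(x)\|\asymp_p\rho_\epsilon(n\bar h).
$$

*(ii) If $\mathbb B$ has nontrivial type, then*
$$
\frac{\|\hat m_j(x)-\hat m_j^{\rm ora}(x)\|}{\|\hat m_j^{\rm ora}(x)-m_j(x)\|}\overset{p}{\longrightarrow}0. \tag{4.1}
$$

*(iii) Suppose that $\mathbb B$ does not have nontrivial type, (D3) holds, and $x$ is a point of dependence of $X_j$. Then (4.1) fails for some bounded error independent of $\mathbf X$.*

We next allow errors that depend on $\mathbf X$. Let $\mu_2=\int t^2K(t)\,dt$. For $r\ge1$, set $\Gamma_j=0$. For $r=0$, let $(\Gamma_j)$ be the unique continuous solution of
$$
\begin{aligned}
&p_j(x)\Gamma_j(x)+\sum_{k\ne j}\int_0^1\{p_{jk}(x,y)-p_j(x)p_k(y)\}\Gamma_k(y)\,dy\\
&\qquad=\mu_2\sum_{k\ne j}\alpha_k^2\int_0^1p_k(y)\,\partial_y\Big\{\frac{p_{jk}(x,y)}{p_k(y)}\Big\}m_k'(y)\,dy .
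\end{aligned} \tag{4.2}
$$
The relevant condition on the space is now
$$
\tau(n)=O\big(n^{1/(4s+2)}\big),\qquad\text{equivalently}\qquad \nu_n\rho(n)=O(1). \tag{4.3}
$$

**Theorem 4.3.** *Assume (D).*

*(i) If (4.3) holds, then $\nu_n\{\hat m_j(x)-\hat m_j^{\rm ora}(x)\}\to\Gamma_j(x)$ in probability for every $x\in(0,1)$. For $r\ge1$, the convergence is uniform on $[0,1]$.*

*(ii) If (4.3) fails, there is a bounded error independent of $\mathbf X$ such that $\nu_n\|\hat m_j(x)-\hat m_j^{\rm ora}(x)\|$ is unbounded in probability at every point of dependence $x$ of $X_j$.*

This threshold is a property of the model. Fix a point of dependence $x$ of $X_j$. By the Weierstrass theorem, there are $k\ne j$ and a polynomial $g$ such that
$$
\sup_{[0,1]}|g|\le1,\qquad \mathrm Eg(X_k)=0,\qquad \gamma_0:=\mathrm E(g(X_k)\mid X_j=x)\ne0. \tag{4.4}
$$
Let $\mathcal P$ consist of the models (1.1) with design density $p$, with $\|\epsilon\|\le1$, with $m_k=g\,b$ for some $\|b\|\le1$, and with all other components zero.

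**Theorem 4.4.** *Assume (D2) and (D3). There is $c>0$, not depending on $\mathbb B$, such that for large $n$,*
$$
\inf_{\check m}\ \sup_{P\in\mathcal P}P\big(\|\check m-\hat m_j^{\rm ora}(x)\|\ge c\rho(n)\big)\ge c,
$$
*where the infimum is over all estimators. Moreover, $\hat m_j(x)-\hat m_j^{\rm ora}(x)=O_p(\nu_n^{-1}+\rho(n))$ uniformly over $\mathcal P$. Thus some estimator is within $O_p(\nu_n^{-1})$ of the oracle uniformly over $\mathcal P$ if and only if (4.3) holds.*

### 4.3. Asymptotic distribution and asymptotic independence

Let $\Sigma_K=\int vv^\top K$ and $K^*(t)=\mathbf e^\top\Sigma_K^{-1}v(t)K(t)$. Define
$$
\Theta_j=\begin{cases}\alpha_j^2\mu_2\big(m_j'p_j'/p_j+m_j''/2\big)+\Gamma_j,&r=0,\\[2pt]
(-\alpha_j)^s\big(\int t^sK^*(t)\,dt\big)\,m_j^{(s)}/s!,&r\ge1.\end{cases}
$$
For $r=0$ this agrees with the bias in [9]. We say that the *Gaussian limit holds at* $\mathbf x\in(0,1)^d$ if
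$$
\big(\nu_n\{\hat m_j(x_j)-m_j(x_j)\}\big)_{j\le d}\overset{d}{\longrightarrow}\big(\Theta_j(x_j)+Z_j\big)_{j\le d}\quad\text{in }\mathbb B^d,
$$
where the $Z_j$ are independent centered Gaussian elements of $\mathbb B$ with
$$
\mathrm E\,\phi(Z_j)^2=\frac{\int(K^*)^2}{\alpha_jp_j(x_j)}\,\mathrm E\big(\phi(\epsilon)^2\mid X_j=x_j\big),\qquad\phi\in\mathbb B^*.
$$

**Theorem 4.5.** *Assume (D).*

*(i) If $\mathbb B$ has type 2, the Gaussian limit holds at almost every $\mathbf x$.*

*(ii) Let $\mathbb B$ be arbitrary, let $\epsilon$ be independent of $\mathbf X$, and fix $\mathbf x\in(0,1)^d$. The Gaussian limit holds at $\mathbf x$ if and only if $N^{-1/2}\sum_{i\le N}\epsilon_i$ converges in distribution in $\mathbb B$.*

*(iii) If $\mathbb B$ does not have type 2, there is a bounded error independent of $\mathbf X$ such that $\nu_n\|\hat m_j(x)-m_j(x)\|$ is unbounded in probability for every $j$ and every $x\in(0,1)$.*

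*When the limit in (i) or (ii) holds, $\nu_n\{\hat m(\mathbf x)-m_0-\sum_jm_j(x_j)\}$ converges in distribution to $\sum_j\{\Theta_j(x_j)+Z_j\}$.*

**Remark 4.1.** The proof of (i) uses type 2 only for the terms that are linear in the errors. It therefore suffices that $\epsilon$ be square-integrable in a separable type 2 space continuously embedded in $\mathbb B$. This covers $\mathbb B=C[0,1]$ with heteroscedastic errors whose Hölder norm, of any exponent $\gamma\in(0,1)$, is square-integrable. One takes the Sobolev–Slobodeckij space $W^{\theta,q}$ with $q\ge2$ and $1/q<\theta<\gamma$, which is isomorphic to a subspace of an $L^q$ space.

## 5. Discussion

The three thresholds arise from two averages. The error at a point involves about $nh$ observations, whereas removing the other components involves all $n$. For errors independent of $\mathbf X$, at a point of dependence, the two noise terms have the exact orders $\rho_\epsilon(nh)$ and $\rho_\epsilon(n)$. The thresholds compare these orders with each other and with $\nu_n^{-1}$.

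Our negative results assert that a bad error distribution exists. A particular error can behave well in any space, as Theorem 4.5(ii) and Remark 4.1 show. We have not treated a growing number of predictors, infinite-dimensional predictors, or limit distributions under data-driven bandwidths.

## Appendix: Proofs

The letters $c$ and $C$ denote positive constants that may change from line to line.

### A.1. Proof of Theorem 3.1

Let $\mathcal H=L^2([0,1];\mathbb R^{r+1})^d$, and write (2.2) as $\hat Af=\hat b$ with $\hat A=\hat M+\hat C$. We use two facts about operators.

First, multiplication by a continuous matrix function and integration against a continuous kernel both act on $\mathbb B$-valued maps, and both commute with every $\phi\in\mathbb B^*$. By the Hahn–Banach theorem, identities between such operators on $\mathcal H$ remain true for $\mathbb B$-valued maps.

Second, if $U$ and $U'$ have continuous kernels and $Q$ is bounded on $\mathcal H$, then $UQU'$ has a continuous kernel with entries $\langle U(x,\cdot),QU'(\cdot,y)\rangle$. This kernel is bounded by $C\sup|U|\,\|Q\|\sup|U'|$.

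For $f\in\mathcal H$, put $g_j=(S_jf_j)(X_j)$. Then
$$
\langle f,\hat Af\rangle=\sum_j\Big\{\int f_j^\top\hat M_jf_j-\mathrm{Var}_n\,g_j\Big\}+\mathrm{Var}_n\Big(\sum_jg_j\Big). \tag{A.1}
$$
Since $K_j(\cdot,u)$ is a probability density, Jensen's inequality gives $\int f_j^\top\hat M_jf_j\ge P_ng_j^2$. Thus the self-adjoint operator $\hat A$ is nonnegative.

Suppose $\hat Af=0$. Then $f=-\hat M^{-1}\hat Cf$ is continuous, and every term in (A.1) vanishes. Hence $\sum_jg_j=0$ at each observation, and $v_j(x,X_{ij})^\top f_j(x)=(S_jf_j)(X_{ij})$ whenever $K_j(x,X_{ij})>0$. Applying this to $\phi$ of the difference of two solutions proves the uniqueness statement.

For real responses, the same $f$ satisfies $\langle f,\hat b\rangle=\mathrm{Cov}_n(\sum_jg_j,Y)=0$. As $\hat M$ is boundedly invertible and $\hat C$ is compact, the Fredholm alternative gives a solution, which is continuous. Let $(w_{ij})_j$ be a solution when the $i$th response is one and the others are zero. Linearity proves (i).

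For (ii) we use the classical energy identity for Gauss–Seidel iteration; see [12]. Choose $\lambda>0$ with $\hat M\ge\lambda$, and with $\hat A\ge\lambda$ on $(\ker\hat A)^\perp$. Let $C_-$ be the strictly lower triangular block part of $\hat C$. For any solution $\hat f$,
$$
f^{[t]}-\hat f=T^t(f^{[0]}-\hat f),\qquad T=-(\hat M+C_-)^{-1}C_-^* .
$$
The operator $T$ has a continuous kernel because $\hat M^{-1}C_-$ is nilpotent.

For $u\in\mathcal H$ and $z=u-Tu$, we have $\hat Au=(\hat M+C_-)z$. Therefore
$$
\langle Tu,\hat ATu\rangle=\langle u,\hat Au\rangle-\langle z,\hat Mz\rangle,\qquad
\langle u,\hat Au\rangle\le\lambda^{-1}\|\hat Au\|^2\le C\|z\|^2 .
$$
So $\langle u,\hat Au\rangle$ contracts by a fixed factor under $T$, and it dominates $\lambda\|z\|^2$. It follows that $\|(I-T)T^t\|\le C\gamma^t$ for some $\gamma<1$.

For $t\ge2$, the kernel of $T^t-T^{t+1}=T\,(I-T)T^{t-2}\,T$ is then bounded by $C\gamma^t$. The case $t=1$ is immediate. Hence the $\mathbb B$-valued iterates converge uniformly, and their limit is a fixed point of the sweep, that is, a solution. Taking this limit as $\hat f$ and summing the kernel bounds proves (ii). ∎

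### A.2. Proof of Theorem 3.2

Put $t_j=(x-X_j)/h_j$ and $t_k=(y-X_k)/h_k$. Let $E_n$ be the event that, for all $h\in H_n$, $x,y\in[0,1]$, $j\ne k$ and $0\le l,l'\le2r+2$,
$$
\begin{gathered}
|(P_n-P)K_j(x,X_j)t_j^l|\le C\sqrt{\frac{\log n}{nh_j}},\qquad \#\{i:|X_{ij}-x|\le h_j\}\le Cnh_j,\\
|(P_n-P)K_j(x,X_j)K_k(y,X_k)t_j^lt_k^{l'}|\le C\sqrt{\frac{\log n}{nh_jh_k}} .
\end{gathered} \tag{A.2}
$$
The denominator of $K_j$ is at least $ch_j$, because $K$ has mass on both half-lines. In the last bound, the summands and their variances are therefore at most $C/(h_jh_k)$. They are Lipschitz in $(x,y,h)$ with constants polynomial in $n$. Bernstein's inequality on a grid of polynomial size proves that bound, and the first is proved in the same way. The count follows from Bernstein's inequality on the dyadic intervals of length at least $a_n$. Thus $P(E_n)\ge1-1/n$ for large $C$ and $n$.

Let $A$ and $M_j$ be the versions of $\hat A$ and $\hat M_j$ with $P$ in place of $P_n$. Both $\int_0^1vv^\top K$ and $\int_{-1}^0vv^\top K$ are positive definite, so $M_j(x)\ge c$. Comparison with the uniform design gives
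$$
\mathrm{Var}\Big(\sum_jg_j\Big)\ge c_0\sum_j\mathrm{Var}_{\rm unif}\,g_j\ge\frac{c_0}{c_1}\sum_j\mathrm{Var}\,g_j .
$$
The population form of (A.1) now yields $A\ge(c_0/c_1)M\ge c$. By (A.2) and (B2), on $E_n$ and for large $n$,
$$
c\le\hat M_j(x)\le C,\qquad|\hat C_{jk}(x,y)|\le C,\qquad\hat A\ge c. \tag{A.3}
$$
These bounds give uniqueness and control all the constants in Section A.1. ∎

### A.3. Decomposition and bias

We work on $E_n$. For a given bandwidth sequence, we take $a_n=\underline h$. The resolvent identity gives
$$
\hat A^{-1}=\hat M^{-1}+G,\qquad G=-\hat M^{-1}\hat C\hat M^{-1}+\hat M^{-1}\hat C\hat A^{-1}\hat C\hat M^{-1}.
$$
By (A.3), $G$ has a kernel bounded by $C$. Define
$$
\begin{gathered}
V_j(x)=\mathbf e^\top\hat M_j(x)^{-1}P_n[L_j(x,X_j)\epsilon],\qquad R_j(x)=\frac1n\sum_iW_{ij}(x)\epsilon_i,\\
W_{ij}(x)=\sum_k\int\mathbf e^\top G_{jk}(x,y)\{L_k(y,X_{ik})-P_nL_k(y,X_k)\}\,dy .
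\end{gathered} \tag{A.4}
$$
Since $\int|L_k(y,u)|\,dy\le C$, we have $|W_{ij}|\le C$. The weights in $V_j(x)$ are bounded by $C/(nh_j)$ and vanish when $|X_{ij}-x|>h_j$. By (A.3) and the resolvent identity, both sets of weights are Lipschitz in $(x,h)$ with constants polynomial in $n$.

Let $\tilde f_k(y)=\hat M_k(y)^{-1}P_n[L_k(y,X_k)m_k(X_k)]$ be the univariate fit to noiseless data. Its residual $\zeta_k(y,u)=m_k(u)-v_k(y,u)^\top\tilde f_k(y)$ satisfies $P_n[K_k(y,X_k)\zeta_k(y,X_k)]=0$. Put $\bar m_k=P_nm_k(X_k)$, and note that $\hat M_k^{-1}P_nL_k=\mathbf e$.

Substitute $(\tilde f_k-\mathbf e\,\bar m_k)_k$ into (2.2) with noiseless responses. The right side minus the left side is
$$
\eta_j(x)=\sum_{k\ne j}\int P_n\big[L_j(x,X_j)K_k(y,X_k)\zeta_k(y,X_k)\big]\,dy .
$$
With $B_j=\mathbf e^\top\tilde f_j-m_j$ and $D_j=\mathbf e^\top(\hat A^{-1}\eta)_j$, we obtain the exact identities
$$
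\hat m_j^{\rm ora}-m_j=B_j+V_j-\bar m_j-\bar\epsilon,\qquad \hat m_j-\hat m_j^{\rm ora}=D_j+R_j. \tag{A.5}
$$
If $m_j$ is $C^1$, integration by parts against the empirical distribution function gives $\bar m_j=O_p(n^{-1/2})$ in every $\mathbb B$.

**Lemma A.1.** *The following hold uniformly over samples in $E_n$.*

*(a) Under (B) and either (C1) or (C2), $\sup_{I_j}\|B_j\|+\sup_{[0,1]}\|D_j\|\le C\delta_n(h)$ for $h\in H_n$.*

*(b) Under (B), (D1) and (D2), if $r\ge1$ and $\bar h\to0$, then $\sup_{[0,1]}\|D_j\|=o(\bar h^s)$.*

*(c) Under (D), equation (4.2) has a unique continuous solution when $r=0$. For every $r$ and $x\in(0,1)$, we have $\nu_nD_j(x)\to\Gamma_j(x)$ and $\nu_nB_j(x)\to\Theta_j(x)-\Gamma_j(x)$.*

*Proof.* The univariate fit reproduces polynomials of degree $r$, and its weights have bounded absolute sum. Under (C1), subtracting a Taylor polynomial gives $\|B_k\|\le Ch_k^\beta$, and $\|\zeta_k(y,u)\|\le Ch_k^\beta$ for $|u-y|\le h_k$. Hence $\sup\|\eta_j\|\le C\bar h^\beta$. Since $\hat M^{-1}+G$ is bounded in the supremum norm, (a) follows in this case.

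In the remaining cases $m_k$ is $C^s$. Put
$$
\hat a_{kl}(y)=\hat M_k(y)^{-1}P_n[L_kt_k^l],\qquad
\hat\chi_{kl}(x,y)=P_n\big[L_j(x,X_j)K_k(y,X_k)\{t_k^l-v(t_k)^\top\hat a_{kl}(y)\}\big].
$$
Taylor expansion to order $s$ gives
$$
\begin{aligned}
B_k(y)&=\sum_{l=r+1}^s\frac{(-h_k)^l}{l!}\,\mathbf e^\top\hat a_{kl}(y)\,m_k^{(l)}(y)+\text{remainder},\\
\eta_j(x)&=\sum_{k\ne j}\sum_{l=r+1}^s\frac{(-h_k)^l}{l!}\int\hat\chi_{kl}(x,y)\,m_k^{(l)}(y)\,dy+\text{remainder}.
\end{aligned} \tag{A.6}
$$
The remainders are uniformly $O(\bar h^s)$, and are $o(\bar h^s)$ if $\bar h\to0$.

By (A.2), $\hat a_{kl}$ and $\hat\chi_{kl}$ differ from their population versions $a_{kl}$ and $\chi_{kl}$ by at most $C\sqrt{\log n/(nh_k)}$ and $C\sqrt{\log n/(nh_jh_k)}$, respectively. Let
$$
\psi_x(u)=\int L_j(x,w)\frac{p_{jk}(w,u)}{p_k(u)}\,dw .
$$
The population residual has weighted mean zero, so
$$
\chi_{kl}(x,y)=\mathrm E\big[\{\psi_x(X_k)-\psi_x(y)\}K_k(y,X_k)\{t_k^l-v(t_k)^\top a_{kl}(y)\}\big]. \tag{A.7}
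$$

Suppose $r\ge1$. Only $l=s$ occurs in (A.6). The functions $\psi_x$ are equicontinuous, uniformly in $x$ and $h$, so $\chi_{ks}\to0$ uniformly. This proves (b). For interior $y$, we have $\mathbf e^\top a_{ks}(y)\to\int t^sK^*$, which gives (c).

Suppose $r=0$. The derivatives $\psi_x'$ are bounded and equicontinuous, so $|\chi_{kl}|\le Ch_k$. On $I_k$ we have $|a_{k1}|\le Ch_k$, because $K$ has mean zero. This proves (a) under (C2). For $x,y\in(0,1)$, the substitution $X_k=y-h_kt$ gives
$$
\frac{a_{k1}(y)}{h_k}\to-\mu_2\frac{p_k'(y)}{p_k(y)},\qquad a_{k2}(y)\to\mu_2,\qquad
\frac{\chi_{k1}(x,y)}{h_k}\to-\mu_2\,p_k(y)\,\partial_y\Big\{\frac{p_{jk}(x,y)}{p_k(y)}\Big\}.
$$
The limit of $\nu_nB_j$ follows. By dominated convergence, $\nu_n\eta_j$ is bounded and converges on $(0,1)$ to the right side of (4.2).

The operator $A_0$ on the left of (4.2) satisfies
$$
\langle f,A_0f\rangle=\sum_j\{\mathrm Ef_j(X_j)\}^2+\mathrm{Var}\Big(\sum_jf_j(X_j)\Big)\ge c\|f\|^2 .
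$$
Its inverse therefore has the same form as $\hat A^{-1}$, and $\Gamma$ exists and is unique. The coefficients of $\hat A$ converge boundedly to those of $A_0$ at interior points. Hence $\nu_n\eta-\hat A\Gamma$ is bounded and tends to zero on $(0,1)$. Applying $\hat M^{-1}+G$ and dominated convergence gives $\nu_nD_j(x)\to\Gamma_j(x)$. ∎

### A.4. Proof of Theorem 4.1

Let $w_i$ be functions of the design, at most $N$ of which are nonzero. Conditional symmetrization gives
$$
\mathrm E\Big(\Big\|\sum_iw_i\epsilon_i\Big\|^2\Bigm|\mathbf X_1,\dots,\mathbf X_n\Big)\le4\tau(N)^2\sum_iw_i^2\,\mathrm E(\|\epsilon_i\|^2\mid\mathbf X_i).
$$
Consequently,
$$
\begin{aligned}
\mathrm E\big[1_{E_n}\|V_j(x)\|^2\big]&\le C\rho(nh_j)^2\,h_j^{-1}\mathrm E\big[\|\epsilon\|^21(|X_j-x|\le h_j)\big],\\
\mathrm E\big[1_{E_n}\|R_j(x)\|^2\big]+\mathrm E\|\bar\epsilon\|^2&\le C\rho(n)^2\,\mathrm E\|\epsilon\|^2 .
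\end{aligned} \tag{A.8}
$$
Similarly $\mathrm E\|\bar m_j\|^2\le C\rho(n)^2$. Part (i) follows from (A.5), Lemma A.1 and (2.1).

For (ii), we first show that $\mathrm EU_n\le C$, where
$$
U_n=\sup_{x\in[0,1],\ a_n\le u\le1/4}\ \frac1{nu}\sum_i\|\epsilon_i\|^21(|X_{ij}-x|\le u).
$$
Each window is covered by three dyadic intervals with length in $[u,2u)$. It therefore suffices to consider the dyadic intervals $J$ with $|J|\ge a_n$, of which there are at most $n$.

Put $t_n=na_n/\log n$, and let $\sigma^2$ bound $\mathrm E(\|\epsilon\|^2\mid X_j)$. The inequality $e^z\le1+2z$ on $[0,1]$ and Chernoff's bound give
$$
P\Big(\sum_i\|\epsilon_i\|^21(\|\epsilon_i\|^2\le t_n,\ X_{ij}\in J)>(2c_1\sigma^2+z)\,n|J|\Big)\le n^{-z}.
$$
A union bound and integration in $z$ control the truncated part of $U_n$. The rest has expectation at most $a_n^{-1}t_n^{1-\alpha/2}\mathrm E\|\epsilon\|^\alpha\le\mathrm E\|\epsilon\|^\alpha$, by the condition on $a_n$.

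Next consider weights $w_i(\theta)$ indexed by a finite set $\mathcal T$, with at most $N_\theta$ nonzero entries, and deterministic numbers $\kappa_\theta>0$. Put $\sigma_\theta^2=\sum_iw_i(\theta)^2\|\epsilon_i\|^2$. Given the data, $\|\sum_i\omega_iw_i(\theta)\epsilon_i\|$ has mean at most $\tau(N_\theta)\sigma_\theta$. By the bounded differences inequality, it is sub-Gaussian about its mean with parameter $\sigma_\theta$. Symmetrization and the sub-Gaussian maximal inequality yield
$$
\mathrm E\max_{\theta\in\mathcal T}\frac{\|\sum_iw_i(\theta)\epsilon_i\|}{\kappa_\theta}
\le C\,\mathrm E\max_{\theta\in\mathcal T}\frac{\{\tau(N_\theta)+\sqrt{\log|\mathcal T|}\}\,\sigma_\theta}{\kappa_\theta}. \tag{A.9}
$$

Take for $\mathcal T$ a grid of polynomial size in $[0,1]\times H_n$. Choose it so that, on $E_n$, passing to the nearest grid point changes each weight by at most $n^{-2}$ and each bandwidth by at most a factor of two. The discretization error is at most $n^{-1}P_n\|\epsilon\|$.

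For $V_j$, we have $N_\theta\le Cnh_j$ and $\sigma_\theta^2\le CU_n/(nh_j)$. With $\kappa_\theta=\rho(nh_j)+\sqrt{\log n/(nh_j)}$, the right side of (A.9) is at most $C\,\mathrm E\sqrt{U_n}\le C$. For $R_j$, we have $\sigma_\theta^2\le CP_n\|\epsilon\|^2/n$, so that
$$
\mathrm E\Big[1_{E_n}\sup_{x,h}\|R_j(x)\|\Big]\le C\big\{\rho(n)+\sqrt{\log n/n}\big\}(\mathrm E\|\epsilon\|^2)^{1/2}. \tag{A.10}
$$
This last bound uses only the unconditional second moment. Combining these estimates as in (i) proves (ii). ∎

### A.5. Tools for the lower bounds

Part (a) of the next lemma is a known equal-norm principle; see [1]. We include its proof.

**Lemma A.2.** *(a) There are $b_1,\dots,b_N$ in the unit ball with $\mathrm E\|\sum_l\omega_lb_l\|\ge cN\rho(N)$, where $c$ is universal.*

*(b) If $t_N>0$ and $\sup_N\rho(N)/t_N=\infty$, there is a bounded symmetric $\epsilon$ with $\sup_N\rho_\epsilon(N)/t_N=\infty$.*

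*Proof.* (a) Let $Q(N)$ be the supremum of $\mathrm E\|\sum_{l\le N}\omega_lb_l\|$ over vectors in the unit ball. It is nondecreasing, and $Q(2N)\le2Q(N)$. Repeating each vector $k$ times and using the inequalities of Jensen and Khintchine gives $Q(kM)\ge c\sqrt k\,Q(M)$. Hence $Q(M)\le C\sqrt{M/N}\,Q(N)$ for $M\le N$.

Let $g_l$ be independent standard normal variables. Writing $|g_l|=\int_0^\infty1(|g_l|>t)\,dt$, we get, for vectors in the unit ball,
$$
\mathrm E\Big\|\sum_{l\le N}g_lb_l\Big\|\le\int_0^\infty\mathrm E\,Q(\#\{l:|g_l|>t\})\,dt\le CQ(N)\int_0^\infty P(|g_1|>t)^{1/2}dt\le CQ(N).
$$

Now suppose $\sum_{l\le N}\|b_l\|^2\le1$. Replace each nonzero $b_l$ by $k_l=\lceil N\|b_l\|^2\rceil$ copies of $b_l/\sqrt{k_l}$. This preserves the law of the Gaussian sum and produces at most $2N$ vectors of norm at most $N^{-1/2}$. Thus
$$
\mathrm E\Big\|\sum_l\omega_lb_l\Big\|\le\sqrt{\pi/2}\;\mathrm E\Big\|\sum_lg_lb_l\Big\|\le CN^{-1/2}Q(N).
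$$
Kahane's inequality, which bounds the $L^2$ norm of a Rademacher sum by a universal multiple of its $L^1$ norm [14, Theorem 4.7], proves (a).

(b) Let $U_i$ be independent uniform variables on $[0,1]$. On the Banach space of bounded Borel maps $f:[0,1]\to\mathbb B$, consider the continuous seminorms
$$
q_N(f)=\frac1{Nt_N}\,\mathrm E\Big\|\sum_{i\le N}\omega_if(U_i)\Big\| .
$$
Let $f$ equal the vector $b_l$ from (a) on the $l$th of $N$ equal subintervals. The sum is then $\sum_l\xi_lb_l$, where the $\xi_l$ are independent and symmetric given the $U_i$. Also $\mathrm E|\xi_l|\ge(1-1/N)^{N-1}\ge e^{-1}$. Jensen's inequality gives $q_N(f)\ge c\rho(N)/t_N$.

By the uniform boundedness principle, some $f$ has $\sup_Nq_N(f)=\infty$. Take $\epsilon=\omega_1f(U_1)$. ∎

Let $N=N_n\to\infty$. Call design-dependent weights *$N$-regular* if, with probability tending to one, $\max_i|w_i|\le C/N$, $\sum_iw_i^2\le C/N$, and at least $cN$ of the $|w_i|$ exceed $c/N$.

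**Lemma A.3.** *Let $\epsilon$ be independent of $\mathbf X$, and let $b\in\mathbb B$ be any function of the design.*

*(a) If $|w_i|\le C/N$ and at most $CN$ weights are nonzero, the conditional mean of $\|\sum_iw_i\epsilon_i\|$ given the design is at most $C'\rho_\epsilon(N)$.*

*(b) For $N$-regular weights, with probability tending to one, $F=\|b+\sum_iw_i\epsilon_i\|$ has conditional mean at least $c'\rho_\epsilon(N)$ and conditional variance at most $C'\mathrm E\|\epsilon\|^2/N$.*

*(c) For $N$-regular weights and $\epsilon$ not almost surely zero, $\rho_\epsilon(N)/F=O_p(1)$.*

*The constants $c'$ and $C'$ depend only on $c$ and $C$.*

*Proof.* Condition on the design. For independent centered $\xi_i$ and $t_i\in[0,1]$, convexity gives $\mathrm E\|\sum t_i\xi_i\|\le\mathrm E\|\sum\xi_i\|$. Applying this separately to the positive and negative weights proves (a).

At least $cN/2$ of the large weights share a sign. The same inequality therefore gives $\mathrm E\|\sum w_i\epsilon_i\|\ge c''\rho_\epsilon(N)$. Moreover,
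$$
\mathrm EF\ge\max\Big\{\|b\|,\ \mathrm E\Big\|\sum w_i\epsilon_i\Big\|-\|b\|\Big\}\ge\tfrac12\,\mathrm E\Big\|\sum w_i\epsilon_i\Big\| .
$$
The variance bound is the Efron–Stein inequality. This proves (b).

For (c), fix a large $\Lambda$. If $\sqrt N\rho_\epsilon(N)\ge\Lambda$, Chebyshev's inequality gives $P(F\le c'\rho_\epsilon(N)/2)\le C\Lambda^{-2}+o(1)$. Otherwise, choose $\phi\in\mathbb B^*$ of norm one with $\mathrm E\phi(\epsilon)^2>0$. The scalar Lindeberg theorem applies to $\sum w_i\phi(\epsilon_i)$, whose variance is of order $1/N$. Uniformly in $b$, it gives
$$
P\big(F\le\Lambda^{-2}\rho_\epsilon(N)\big)\le P\big(F\le\Lambda^{-1}N^{-1/2}\big)\le C\Lambda^{-1}+o(1).
$$
Letting $\Lambda\to\infty$ proves (c). ∎

**Lemma A.4.** *Assume (D2), $\bar h\asymp\underline h$, $\bar h\to0$ and $n\underline h^2/\log n\to\infty$. For $x\in(0,1)$, the weights of the errors in $\hat m_j(x)$ and in $\hat m_j^{\rm ora}(x)$ are $nh_j$-regular. If $x$ is a point of dependence of $X_j$, the weights $W_{ij}(x)/n$ are $n$-regular.*

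*Proof.* We have $\hat M_j(x)\to p_j(x)\Sigma_K$. Uniformly over $|X_{ij}-x|\le h_j$, the weights in $V_j(x)$ are therefore
$$
\frac1{nh_j}\Big\{\frac{K^*((x-X_{ij})/h_j)}{p_j(x)}+o(1)\Big\}.
$$
The terms $R_j$ and $\bar\epsilon$ add weights of size $O(1/n)$. Since $K^*$ is continuous and nonzero, the first claim follows from the law of large numbers.

For the second, apply SBF to the real noiseless responses $g(X_{ik})$, with $g$ as in (4.4). By (A.5) and Lemma A.1(a) with $\beta=1$, the fitted $j$th component is $O(\bar h)$. By $\hat A^{-1}=\hat M^{-1}+G$, it also equals
$$
\hat\gamma_0+\frac1n\sum_iW_{ij}(x)g(X_{ik}),\qquad\hat\gamma_0=\mathbf e^\top\hat M_j(x)^{-1}\mathrm{Cov}_n\big(L_j(x,X_j),g(X_k)\big).
$$
A mean and variance calculation gives $\hat\gamma_0\to\gamma_0$ in probability. Hence $n^{-1}\sum_i|W_{ij}(x)|\ge|\gamma_0|/2$ with probability tending to one. Since $|W_{ij}|\le C$, a positive fraction of these weights are bounded away from zero. ∎

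### A.6. Proofs of Theorems 4.2–4.4

*Proof of Theorem 4.2.* (i) In (A.5), $B_j$ and $D_j$ are $O(\bar h^s)$, and $\bar m_j=O_p(n^{-1/2})$. Lemma A.3(a) gives $V_j(x)=O_p(\rho_\epsilon(n\bar h))$, and shows that $R_j(x)$ and $\bar\epsilon$ are $O_p(\rho_\epsilon(n))$. This proves the upper bounds. Lemmas A.3(c) and A.4 give the lower bounds.

(ii) Let $N=\lceil n\bar h\rceil$ and $k=\lceil1/\bar h\rceil$, so that $n\le kN\le4n$. Split $kN$ errors into $k$ independent block sums, each distributed as $S=\sum_{i\le N}\epsilon_i$. The Efron–Stein inequality and $\rho_\epsilon(N)\ge cN^{-1/2}$ give $\mathrm E\|S\|^2\le CN^2\rho_\epsilon(N)^2$. Symmetrizing the blocks, we obtain
$$
n\rho_\epsilon(n)\le kN\rho_\epsilon(kN)\le2\tau(k)\sqrt k\,(\mathrm E\|S\|^2)^{1/2}\le Cn\,\rho(k)\,\rho_\epsilon(N).
$$
Since $\rho(k)\to0$, we have $R_j(x)=o_p(\rho_\epsilon(n\bar h))$. Lemma A.1(b) gives the same for $D_j$, and (4.1) follows from (i).

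(iii) By (2.1), $\inf_N\rho(N)>0$. Lemma A.2(b) provides a bounded error for which $\rho_\epsilon(N)\log(N+1)$ is unbounded.

Suppose that $\rho_\epsilon(n)\le\rho_\epsilon(n\bar h)/4$ for all large $n$. Since $n\bar h\ge\sqrt n$ eventually, this gives $\rho_\epsilon(N^2)\le\rho_\epsilon(N)/4$ for large $N$. Iteration and monotonicity yield $\rho_\epsilon(N)=O((\log N)^{-2})$, a contradiction.

Hence $\rho_\epsilon(n)>\rho_\epsilon(n\bar h)/4$ along a subsequence. Lemmas A.3(c) and A.4 give
$$
\rho_\epsilon(n)\big/\|\hat m_j(x)-\hat m_j^{\rm ora}(x)\|=O_p(1). \tag{A.11}
$$
By (i), the ratio in (4.1) is bounded away from zero in probability along that subsequence. ∎

*Proof of Theorem 4.3.* (i) Choose finitely valued functions $\xi_l$ of $\epsilon$ with $\mathrm E\|\epsilon-\xi_l\|^2\le2^{-l}$, and put
$$
\epsilon^{(l)}=\xi_l-\mathrm E(\xi_l\mid\mathbf X). \tag{A.12}
$$
This variable is bounded and conditionally centered, and it lies in a finite-dimensional subspace. Also $\mathrm E\|\epsilon-\epsilon^{(l)}\|^2\le4\cdot2^{-l}$.

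Apply (A.10) to $\epsilon^{(l)}$ in that subspace, where $\tau$ is bounded, and to $\epsilon-\epsilon^{(l)}$ in $\mathbb B$. Under (4.3),
$$
\limsup_n\nu_n\,\mathrm E\Big[1_{E_n}\sup_x\|R_j(x)\|\Big]\le C2^{-l/2}.
$$
Let $l\to\infty$, and use (A.5) and Lemma A.1(b)–(c).

(ii) Lemma A.2(b) provides a bounded error with $\nu_n\rho_\epsilon(n)$ unbounded. The bound (A.11) holds for every $r\ge0$, and it proves the claim. ∎

*Proof of Theorem 4.4.* The upper bound follows from (A.5), (A.8) and Lemma A.1(a).

For the lower bound, put $N=2n$ and take $b_1,\dots,b_N$ from Lemma A.2(a). For $\theta\in\{-1,1\}^N$, draw $\mathbf X$ from $p$ and, independently, $I$ uniformly from $\{1,\dots,N\}$. Then draw a sign $\varsigma$ with conditional mean $\theta_Ig(X_k)$, and set $Y=\varsigma b_I/2$. This model belongs to $\mathcal P$, with $m_k=g\,V/(2N)$ and $V=\sum_l\theta_lb_l$. In it,
$$
\hat m_j^{\rm ora}(x)=\mathbf e^\top\hat M_j(x)^{-1}\hat b_j(x)-\hat\gamma_0V/(2N).
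$$
The first term is a function of the data, and $\hat\gamma_0$ is as in Lemma A.4.

Give $\theta$ the uniform prior. Let $J$ be the set of indices not among $I_1,\dots,I_n$, and let $V_J=\sum_{l\in J}\theta_lb_l$. Condition on all $(\mathbf X_i,I_i,\varsigma_i)$ and on $(\theta_l)_{l\notin J}$. The remaining $\theta_l$ are still independent signs, so $V_J$ is conditionally symmetric. For any $z$, one of $\|z+V_J\|$ and $\|z-V_J\|$ is at least $\|V_J\|$. Since $V_J$ is independent of the design, every estimator satisfies
$$
P\Big(\|\check m-\hat m_j^{\rm ora}(x)\|\ge\frac{|\gamma_0|\,t}{4N}\Big)\ge\frac12\,P\big(E_n,\ |\hat\gamma_0|\ge|\gamma_0|/2\big)\,P(\|V_J\|\ge t).
$$

Each index belongs to $J$ with the same probability, which is at least $1/2$. Jensen's inequality gives $\mathrm E\|V_J\|\ge\mathrm E\|V\|/2\ge cN\rho(N)$, while $\mathrm E\|V_J\|^2\le N^2\rho(N)^2$. By the Paley–Zygmund inequality, $P(\|V_J\|\ge c'N\rho(N))\ge c'$. Finally, $\rho(N)\ge\rho(n)/\sqrt2$, and the supremum over $\mathcal P$ dominates the prior average. ∎

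### A.7. Proof of Theorem 4.5

By (A.5) and Lemma A.1(c), only the limit of $\nu_n(V_j+R_j-\bar\epsilon)(x_j)$ remains to be found. Write $V_j[\xi]$ for $V_j$ computed from errors $\xi$.

*Bounded finite-dimensional errors.* Let $\xi$ be bounded, finite-dimensional and conditionally centered. Suppose each $x_j$ is a Lebesgue point of the entries of $\mathrm{Cov}(\xi\mid X_j=\cdot)$.

The summands of $\nu_nP_n[L_j(x_j,X_j)\otimes\xi]$ are centered and uniformly $o(1)$. The covariance of the sum tends to
$$
\alpha_j^{-1}p_j(x_j)\Big(\int K^2vv^\top\Big)\otimes\mathrm{Cov}(\xi\mid X_j=x_j).
$$
Its covariance with the corresponding sum for $k\ne j$ is $O(\nu_n^2/n)=o(1)$, because $p_{jk}$ is bounded. The Lindeberg theorem and $\hat M_j(x_j)\to p_j(x_j)\Sigma_K$ show that $(\nu_nV_j[\xi](x_j))_j$ has a Gaussian limit. Its components are independent and have the stated covariances, with $\xi$ in place of $\epsilon$.

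*Approximation.* Suppose that a sequence $\epsilon^{(l)}$ of such errors satisfies
$$
\lim_{l\to\infty}\limsup_{n\to\infty}\nu_n\,\mathrm E\big[1_{E_n}\|V_j[\epsilon-\epsilon^{(l)}](x_j)\|\big]=0\qquad\text{for all }j. \tag{A.13}
$$
Their Gaussian limits then form a Cauchy sequence in the bounded Lipschitz metric, which is complete on the laws on $\mathbb B^d$. They converge to a law that is also the limit of $(\nu_nV_j(x_j))_j$. Weak limits preserve independence of the components and centered Gaussianity, and the variances of linear functionals converge.

*Proof of (i).* By (A.8), $R_j(x_j)$ and $\bar\epsilon$ are $O_p(n^{-1/2})$. Take $\epsilon^{(l)}$ from (A.12). Using regular conditional distributions, put
$$
u_{lj}(x)=\mathrm E\big(\|\epsilon-\epsilon^{(l)}\|^2\mid X_j=x\big).
$$
Since $\sum_l\int u_{lj}p_j<\infty$, we have $u_{lj}(x)\to0$ for almost every $x$. Almost every $x$ is also a Lebesgue point of all the $u_{lj}$ and of the conditional covariances of all the $\epsilon^{(l)}$.

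At such points, (A.8) bounds the limit superior in (A.13) by $Cu_{lj}(x_j)^{1/2}$. Thus (A.13) holds. The convergence $u_{lj}(x_j)\to0$ also identifies the limiting covariance.

*Proof of (ii).* We use Pisier's criterion [17]; see also [14, Section 10.1]. For a centered square-integrable $\epsilon$, the following are equivalent.

1. The sequence $N^{-1/2}\sum_{i\le N}\epsilon_i$ converges in distribution.
2. For every $\vartheta>0$, some centered finitely valued function $\epsilon'$ of $\epsilon$ satisfies $\sup_N\sqrt N\rho_{\epsilon-\epsilon'}(N)\le\vartheta$.
3. For every $\vartheta>0$, there is a finite-dimensional subspace $\mathbb F$ such that the image $\tilde\epsilon$ of $\epsilon$ in $\mathbb B/\mathbb F$ satisfies $\limsup_N\sqrt N\rho_{\tilde\epsilon}(N)\le\vartheta$.

Suppose statement 1 holds. Statement 2 and Lemma A.3(a) give (A.13), and show that $R_j(x_j)$ and $\bar\epsilon$ are $O_p(n^{-1/2})$. The scalar central limit theorem gives $\mathrm E\phi(\epsilon-\epsilon')^2\le(\pi/2)\|\phi\|^2\vartheta^2$, which identifies the covariance. So the Gaussian limit holds.

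Conversely, suppose the Gaussian limit holds. Then $\xi_n=\nu_n(V_1+R_1-\bar\epsilon)(x_1)$ is tight. Given $\vartheta>0$, choose a finite-dimensional $\mathbb F$ such that
$$
\mathrm E\,\mathrm{dist}(\epsilon,\mathbb F)^2\le\vartheta^2,\qquad\limsup_nP\big(\mathrm{dist}(\xi_n,\mathbb F)>\vartheta\big)\le1/4 .
$$
Apply Lemmas A.3(b) and A.4 in $\mathbb B/\mathbb F$. With probability tending to one, $\mathrm{dist}(\xi_n,\mathbb F)$ has conditional mean at least $c\nu_n\rho_{\tilde\epsilon}(nh_1)$ and conditional variance at most $C\vartheta^2$. The constants do not depend on $\mathbb F$.

Chebyshev's inequality now forces $\limsup_n\nu_n\rho_{\tilde\epsilon}(nh_1)\le C\vartheta$. Here $\nu_n\asymp\sqrt{nh_1}$, and every large $N$ is within a factor of two of some $nh_1$. Statement 3 follows.

*Proof of (iii).* Lemma A.2(b) with $t_N=N^{-1/2}$ provides a bounded error with $\sqrt N\rho_\epsilon(N)$ unbounded. Hence $\nu_n\rho_\epsilon(nh_j)$ is unbounded for each $j$. Lemmas A.3(c) and A.4 give $\rho_\epsilon(nh_j)/\|\hat m_j(x)-m_j(x)\|=O_p(1)$, which proves (iii).

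The last assertion of the theorem follows because $\bar Y-m_0=\sum_j\bar m_j+\bar\epsilon=O_p(n^{-1/2})$ whenever the limit in (i) or (ii) holds. ∎

## References

[1] Bourgain, J., Kalton, N. J. and Tzafriri, L. (1989). Geometry of finite dimensional subspaces and quotients of $L_p$. In *Geometric Aspects of Functional Analysis (1987–88)*. *Lecture Notes in Math.* **1376** 138–175. Springer, Berlin.

[2] Choi, C., Song, W., Müller, H.-G. and Park, B. U. (2026). Additive Fréchet regression for random objects. arXiv:2611.26614.

[3] Dabo-Niang, S. and Rhomari, N. (2009). Kernel regression estimation in a Banach space. *J. Statist. Plann. Inference* **139** 1421–1434.

[4] Dette, H., Kokot, K. and Aue, A. (2020). Functional data analysis in the Banach space of continuous functions. *Ann. Statist.* **48** 1168–1192.

[5] Einmahl, U. and Mason, D. M. (2005). Uniform in bandwidth consistency of kernel-type function estimators. *Ann. Statist.* **33** 1380–1403.

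[6] Ferraty, F., Laksaci, A., Tadj, A. and Vieu, P. (2011). Kernel regression with functional response. *Electron. J. Stat.* **5** 159–171.

[7] Hoffmann-Jørgensen, J. and Pisier, G. (1976). The law of large numbers and the central limit theorem in Banach spaces. *Ann. Probab.* **4** 587–599.

[8] Jeon, J. M., Lee, Y. K., Mammen, E. and Park, B. U. (2022). Locally polynomial Hilbertian additive regression. *Bernoulli* **28** 2034–2066.

[9] Jeon, J. M. and Park, B. U. (2020). Additive regression with Hilbertian responses. *Ann. Statist.* **48** 2671–2697.

[10] Jeon, J. M., Park, B. U. and Van Keilegom, I. (2021). Additive regression for non-Euclidean responses and predictors. *Ann. Statist.* **49** 2611–2641.

[11] Jeon, J. M. and Van Bever, G. (2022). Additive regression with general imperfect variables. arXiv:2212.05745.

[12] Keller, H. B. (1965). On the solution of singular and semidefinite linear systems by iteration. *SIAM J. Numer. Anal.* **2** 281–290.

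[13] Kim, D. and Choi, C. (2026). Simultaneous inference for additive regression. arXiv:2610.41442.

[14] Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces: Isoperimetry and Processes*. Springer, Berlin.

[15] Mammen, E., Linton, O. and Nielsen, J. (1999). The existence and asymptotic properties of a backfitting projection algorithm under weak conditions. *Ann. Statist.* **27** 1443–1490.

[16] Mammen, E. and Park, B. U. (2005). Bandwidth selection for smooth backfitting in additive models. *Ann. Statist.* **33** 1260–1294.

[17] Pisier, G. (1976). Le théorème de la limite centrale et la loi du logarithme itéré dans les espaces de Banach. *Séminaire Maurey–Schwartz 1975–76*, Exposés 3 and 4. École Polytechnique.
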